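# A Direct Proof of the Submarking-Reachability Theorem for Marked Graphs

Claude

*Autonomous unpublished manuscript*

*Abstract* — A short, self-contained proof is given of the submarking-reachability criterion of Comeau and Thulasiraman for finite marked graphs. One argument covers capacitated and uncapacitated graphs, live or not, and it uses neither contraction nor any earlier reachability theorem. When the submarking is reachable, a shortest legal firing sequence is written down explicitly. The correctness of Algorithm REACH and its $O(mn)$ bound, for $n$ vertices, $m$ edges and no negative circuit, follow from the same inequalities. The underlying theorem on difference constraints is classical. For that step taken alone, our proof tightens the known one but is not essentially simpler.

## I. Introduction

A marked graph models a concurrent system by tokens that lie on the edges of a directed graph and move when vertices fire. The submarking-reachability problem prescribes final token counts on some of the edges and asks whether legal firings can produce them.

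When every edge is prescribed, the answer is given by the reachability theorem of Commoner *et al.* [1] and Murata [2]; see also [3]. Kumagai, Kodama, and Kitagawa introduced the submarking problem in [4] and treated capacities in [5]. In [6], Comeau and Thulasiraman solved both versions by a shortest-distance formula. They solve a reachability problem on each component of prescribed edges, pass to an intermediate state, contract the components, and remove self-loops and parallel edges. Their main theorem [6, Theorem 6] solves the resulting linear program by a four-case argument. Legality of the firings is obtained from the reachability theorem.

The solvability criterion for that program goes back to Gallai [7]; see [8, Section 8.2]. The simplest proof we know shows, by deleting closed subwalks, that an extremal walk exists at each vertex, and then extends this walk by an edge. Gershuni [9, Theorem 5.1] gives a recent account and notes that the solution obtained is the least nonnegative one. Algorithm REACH of [6] is the relaxation method of Ford [10] and Bellman [11].

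In this paper we prove the main theorem of [6], together with the reachability criterion it serves, from two steps.

1. Cutting a walk once, at a single vertex, shows that the formula is feasible. No triangle inequality, added source vertex, or repeated deletion of circuits is needed.
2. Firing the vertices in rounds, always in the same order, shows that the formula is executable. One inequality replaces the usual induction, which searches anew for an enabled vertex after every firing.

Both steps work on the original vertex set, so the decomposition, the intermediate state, the contraction, and the separate treatment of capacities are not needed.

The claim of simplicity has a limit. For the reachability criterion as a whole, this is the simplest complete proof we know. For the linear program alone, we fall short of an essential improvement on the classical proof: the solution is Gallai's, and the cut is a familiar device in shortest-path arguments. Other ingredients are also borrowed. Writing a two-sided bound as two opposite edges is standard [6], [12], and so is firing in an order compatible with the token-free edges [1], [3]. Our contribution is the direct combination of these ideas, including the round schedule for an arbitrary target, which may well be folklore.

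Section II fixes the notation and Section III formulates the problem. Section IV contains the proof, and Section V treats Algorithm REACH.

## II. Preliminaries

Graphs are finite and directed, and they may have self-loops and parallel edges. Walks follow the edge directions. A *path* is a walk, possibly without edges, that repeats no vertex. A *circuit* is a closed walk with at least one edge and no other repetition of vertices.

A *marking* $M$ assigns to each edge an integer, possibly negative, or the value $\infty$. For a walk $W$, let $M(W)$ be the sum of $M$ along $W$. We call $W$ *negative* if $M(W)<0$.

Firing a vertex takes one token from each edge entering it and puts one on each edge leaving it. If every vertex $i$ fires $\sigma_i$ times, the *firing-count vector* is $\Sigma=(\sigma_i)$ and the new marking is

$$M^\Sigma(e)=M(e)+\sigma_i-\sigma_j,\qquad e=(i,j).$$

We use this notation for real $\Sigma$ too. Summing along a walk $W$ from $i$ to $j$ gives

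$$M^\Sigma(W)=M(W)+\sigma_i-\sigma_j. \tag{1}$$

A *capacitated marked graph* is a graph $G=(V,E)$ with bounds $L$ and $U$ and an integer initial marking $M_0$, where $L\le M_0\le U$. The bounds are integers, except that $U(e)=\infty$ is allowed. The uncapacitated case is $L=0$, $U=\infty$.

A vertex is *enabled* under $M$ if $M(e)>L(e)$ on every edge entering it and $M(e)<U(e)$ on every edge leaving it. A firing sequence is *legal* if each vertex is enabled when it fires. The graph is *live* if every vertex can be enabled by some legal sequence from $M_0$.

## III. Formulation of the Problem

Let $E_C\subseteq E$ be the set of *controlled* edges, each with a prescribed integer $M_f(e)$ between $L(e)$ and $U(e)$. Put $L'(e)=U'(e)=M_f(e)$ on controlled edges, and put $L'(e)=L(e)$, $U'(e)=U(e)$ on the others. The submarking $M_f$ is *reachable* if some legal sequence leads from $M_0$ to a marking $M$ with $L'\le M\le U'$.

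Form the *auxiliary graph* $\hat G$ on $V$ by replacing each edge $e=(i,j)$ with two edges $e^+=(i,j)$ and $e^-=(j,i)$. Give it two markings:

$$
\begin{aligned}
S(e^+)&=M_0(e)-L(e), &\qquad S(e^-)&=U(e)-M_0(e),\\
N(e^+)&=M_0(e)-L'(e), &\qquad N(e^-)&=U'(e)-M_0(e).
\end{aligned}
$$

Then

$$S\ge 0,\qquad N\le S. \tag{2}$$

Replacing $M_0$ by $M_0^\Sigma$ in these definitions turns $S$ into $S^\Sigma$ and $N$ into $N^\Sigma$. Hence, after firings with count vector $\Sigma$:

- **(A)** vertex $j$ is enabled if and only if $S^\Sigma(a)\ge1$ for every edge $a$ of $\hat G$ entering $j$;
- **(B)** the marking of $G$ lies between $L'$ and $U'$ if and only if $N^\Sigma\ge0$.

An edge $a$ of $\hat G$ is *token-free* if $S(a)=0$. A vertex is *dead* if it lies on a circuit of token-free edges. Such circuits correspond to the dead subgraphs of [6].

By (B), we are led to the linear program

$$\text{minimize }\sum_i\sigma_i\quad\text{subject to }\quad N^\Sigma\ge0,\quad\Sigma\ge0. \tag{3}$$

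## IV. A Solution to the Problem

### 4.1. Solution of the Linear Program

In this subsection, $N$ is an arbitrary marking of an arbitrary graph $H$. Let $d_{ij}$ be the least value of $N(P)$ over the paths $P$ from $i$ to $j$, or $\infty$ if there is no such path. Define $\Gamma=(\gamma_i)$ by

$$\gamma_i=\max\{-N(P): P\text{ is a path starting at }i\}=\max\Big\{0,\,-\min_j d_{ij}\Big\}. \tag{4}$$

There are finitely many paths, and the path without edges is one of them. So $\gamma_i$ is a nonnegative integer.

**Theorem 1:** Program (3) has a feasible solution if and only if $H$ has no negative circuit. In that case $\Gamma$ is feasible, and $\Gamma\le\Sigma$ for every feasible real vector $\Sigma$. In particular, $\Gamma$ is the unique optimal solution.

*Proof:*

*Necessity and optimality:* Let $\Sigma$ be feasible. By (1), every circuit $C$ has $N(C)=N^\Sigma(C)\ge0$, and every path $P$ from $i$ to $j$ has $\sigma_i\ge\sigma_j-N(P)\ge-N(P)$. Thus $\Sigma\ge\Gamma$.

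*Feasibility:* Suppose that no circuit is negative, and let $e=(i,j)$ be an edge. Take a path $P$ starting at $j$ with $N(P)=-\gamma_j$, and cut the walk $eP$ at its last visit to $i$. Since $P$ repeats no vertex, the first piece is empty or a circuit, and the second is a path starting at $i$. Their token counts are at least $0$ and at least $-\gamma_i$, respectively. Hence

$$N(e)-\gamma_j=N(eP)\ge-\gamma_i,$$

which says that $N^\Gamma(e)\ge0$. ■

Taking for $H$ the contracted graph of [6], with its intermediate marking, gives Theorem 6 and Corollary 6.1 of that paper. Taking its auxiliary graph gives Theorem 7 and Corollary 7.1. Applying (1) to $\Gamma$ also shows that, when no circuit is negative, admitting walks in (4) would not change the maximum.

A vertex $i$ with $\gamma_i=0$ is called a *datum*. The next statement contains Corollaries 6.2 and 6.3 of [6].

**Corollary 1.1:** Let $H$ have no negative circuit. A vertex is a datum if and only if no negative path starts at it. Every path attaining the maximum in (4) ends at a datum, so a nonempty graph has a datum.

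*Proof:* The first assertion restates (4). If $P$ runs from $i$ to $j$ and $N(P)=-\gamma_i$, then (1) gives $0\le N^\Gamma(P)=-\gamma_j$. ■

### 4.2. Executability of the Solution

We now take $H=\hat G$, with the marking $N$ of Section III.

**Theorem 2 (Submarking-Reachability Theorem):** The submarking $M_f$ is reachable from $M_0$ if and only if, under $N$,

i) no circuit of $\hat G$ is negative, and

ii) no negative path of $\hat G$ starts at a dead vertex.

In that case, some legal sequence reaching $M_f$ fires each vertex $i$ exactly $\gamma_i$ times, and every legal sequence reaching $M_f$ fires it at least $\gamma_i$ times.

*Proof:*

*Necessity:* Let $\Sigma$ be the count vector of a legal sequence reaching $M_f$. By (B) and Theorem 1, condition i) holds and $\Gamma\le\Sigma$. The edges of a token-free circuit stay empty until one of its vertices fires, so by (A) none of its vertices can be the first to do so. Thus $\gamma_i\le\sigma_i=0$ at each dead vertex, which is ii).

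*Sufficiency:* By i) and Theorem 1, $N^\Gamma\ge0$. By ii), the token-free edges among the vertices with $\gamma_i>0$ form no circuit. List these vertices so that every such edge points forward, and use the following schedule:

> In round $t=1,2,\ldots,\max_i\gamma_i$, go through the list and fire once each vertex $i$ with $\gamma_i\ge t$.

Its count vector is $\Gamma$, so by (B) it ends with the prescribed submarking.

To check legality, suppose that $j$ is about to fire in round $t$, and let $a=(i,j)$ be an edge of $\hat G$. Vertex $j$ has fired $t-1$ times. By (A), we must show that $i$ has fired at least $k=t-S(a)$ times, and we may assume $k\ge1$. From $N^\Gamma(a)\ge0$ and (2),

$$\gamma_i\ \ge\ \gamma_j-N(a)\ \ge\ t-S(a)=k. \tag{5}$$

So $i$ fires in each of the rounds $1,\ldots,k$. If $S(a)>0$, these rounds are already over. If $S(a)=0$, then $k=t$ and $i$ precedes $j$ in the list. Either way, $i$ has already fired at least $k$ times. ■

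**Corollary 2.1:** If $G$ is live, then $M_f$ is reachable if and only if $\hat G$ has no negative circuit under $N$.

*Proof:* The necessity argument shows that a dead vertex is never enabled. A live graph therefore has none, and ii) is vacuous. ■

With $E_C=E$, Theorems 1 and 2 also recover the reachability theorem, with or without capacities.

As an example, take the uncapacitated circuit with edges $(1,2)$, $(2,3)$, $(3,1)$ holding $0$, $0$, $2$ tokens, and prescribe two tokens on $(2,3)$. Formula (4) gives $\Gamma=(2,2,0)$, and the schedule is $1,2,1,2$. Prescribing three tokens instead violates i). Adding a token-free self-loop at vertex $1$ to the original instance preserves i) but violates ii).

With capacities, the reversed edges cannot be ignored. Consider edges $(1,2)$, $(2,3)$, $(1,3)$, each with bounds $0$ and $1$, and an intermediate marking $0,0,3$. There is no directed circuit. Yet firing preserves $M(1,3)-M(1,2)-M(2,3)=3$, while this quantity is at most $1$ within the bounds. Hence the directed-circuit condition described as sufficient just after (32) in [6] is only necessary. Corollary 7.1 of [6] states the correct condition.

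## V. Algorithm REACH

Let $H$ again be any graph with a marking $N$, and let it have $n$ vertices and $m\ge1$ edges. Algorithm REACH [6] repeatedly picks an edge with a negative current count and fires its initial vertex as many times as the deficit. It halts when no such edge remains. In terms of firing counts, it starts from $\Sigma=0$, and examining an edge $e=(i,j)$ performs

$$\sigma_i\leftarrow\max\{\sigma_i,\ \sigma_j-N(e)\}. \tag{6}$$

The two theorems below contain Theorems 8–13 of [6]. Their proofs are the standard ones for this method.

### 5.1. Correctness and Termination

**Theorem 3:** Let $H$ have no negative circuit. However the negative edges are picked, Algorithm REACH maintains $\Sigma\le\Gamma$ and halts with $\Sigma=\Gamma$ after at most $\sum_i\gamma_i$ picks. In particular, it never fires a datum.

*Proof:* If $\Sigma\le\Gamma$, then $\sigma_j-N(e)\le\gamma_j-N(e)\le\gamma_i$ by Theorem 1, so (6) preserves $\Sigma\le\Gamma$. Each pick raises one $\sigma_i$ by at least one, which bounds the number of picks. On halting, $\Sigma$ is feasible, and so $\Sigma\ge\Gamma$. ■

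### 5.2. Complexity Analysis

A *sweep* examines each edge once, in any order. We count arithmetic operations and comparisons at unit cost.

**Theorem 4:** Let $H$ have no negative circuit. If a path with $k$ edges attains the maximum in (4) at $i$, then $\sigma_i=\gamma_i$ after $k$ sweeps. Consequently, the $n$th sweep fires nothing and the algorithm takes $O(mn)$ time. If instead $H$ has a negative circuit, every sweep fires some vertex.

*Proof:* We claim that after $k$ sweeps, $\sigma_i\ge-N(P)$ for every path $P$ that starts at $i$ and has $k$ edges. This is clear for $k=0$. Let $P=eQ$ with $e=(i,j)$. By induction, $\sigma_j\ge-N(Q)$ before the $k$th sweep. Counts never decrease, so examining $e$ in that sweep ensures $\sigma_i\ge-N(P)$.

The claim and the bound $\Sigma\le\Gamma$ give the first assertion. The second follows because a path has at most $n-1$ edges. Finally, a sweep without a firing shows that $\Sigma$ is feasible, which by Theorem 1 excludes a negative circuit. ■

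**Corollary 4.1:** For a capacitated marked graph with $n$ vertices and $m\ge1$ edges, live or not, submarking reachability can be decided in $O(mn)$ time. When the answer is positive, $\Gamma$ and the list defining a shortest legal sequence are found within the same bound.

*Proof:* Run $n$ sweeps on $\hat G$, which has $2m$ edges. This decides i) and, if i) holds, yields $\Gamma$. For a token-free edge $a=(i,j)$, (2) gives $\gamma_i\ge\gamma_j-N(a)\ge\gamma_j$, so $\Gamma$ is constant on each token-free circuit. Thus ii) holds exactly when the token-free edges among the vertices with $\gamma_i>0$ form no circuit. A topological sort tests this and produces the list in $O(m+n)$ time. ■

## VI. Summary and Conclusion

Submarking reachability rests on the single inequality $\gamma_i\ge\gamma_j-N(a)$ for the edges $a=(i,j)$ of the auxiliary graph. In the absence of negative circuits, one cut of a walk proves it. Used in (5), it makes the round schedule legal, provided no dead vertex is required to fire. Used in (6), it keeps Algorithm REACH from overshooting. The main results of [6] thus follow without contraction and without a prior reachability theorem, and the schedule supplies a shortest legal firing sequence whenever the submarking is reachable.
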